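# Exponential Stabilization of the Landau–Lifshitz Equation by Affine Feedback of Any Positive Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Landau–Lifshitz equation with exchange energy only, Neumann boundary conditions and the affine feedback $k(r-m)$ is considered. On an interval, Chow and Morris obtained global exponential stability of the unit vector $r$ in $H^1$ for sufficiently large gain $k$. Here the same conclusion is proven for every $k>0$, with the optimal rate $k$, on every bounded Lipschitz domain in any dimension. It holds for all weak solutions that satisfy an energy inequality, and such solutions are shown to exist. For unit-length $H^1$ initial conditions on an interval, $r$ is locally exponentially stable in the $H^s$-norm if $1/2\le s\le1$, and unstable if $0\le s<1/2$. In particular, the $L^2$ stability conjectured by Chow and Morris fails for every gain.

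**Key words:** Exponential stability, Instability, Nonlinear control systems, Partial differential equations, Weak solutions

## 1 Introduction

The magnetization of a ferromagnet evolves according to the Landau–Lifshitz equation. When only the exchange energy is retained, every constant unit vector is an equilibrium, and feedback is needed to select one of them.

Chow and Morris [1] added the proportional feedback $k(r-m)$ to the equation for a wire of length $L$ with damping $\nu$. Their main theorem states that $r$ is globally exponentially stable in $H^1$ if $k>8\nu L^4$, and the rate obtained is $k-8\nu L^4$. On the evidence of the linearization, they also conjectured local exponential stability in $L^2$. The sequel [2] has the same restriction on $k$ and leaves the conjecture open. These two papers appear to contain the best available results for this feedback.

Other work treats controls that enter as an applied field. Local stabilization of nanowires is studied in [3,4,5], and local exact controllability on the two-dimensional torus in [6]. For the uncontrolled equation on $\mathbb R^d$, Gutiérrez and de Laire [7] proved well-posedness for data that are small in BMO and stay away from some point of the sphere. For the harmonic map heat flow, which has no precession term, they also found nonconstant self-similar solutions with constant initial value.

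This paper improves the main theorem of [1] for $\nu>0$. (When $\nu=0$, that theorem already allows every gain.) Solutions are weak solutions with an energy inequality.

- The condition on the gain is removed, the rate is raised to its optimal value $k$, and the interval is replaced by any bounded Lipschitz domain. The best rate that holds without overshoot for all $H^1$ initial conditions is also found (Theorem 5).
- On an interval, for unit-length $H^1$ initial conditions, decay at rate $k$ is extended to weaker norms. It is uniform on bounded sets of $H^s$ for $1/2<s\le1$, and on a small ball about $r$ in $H^{1/2}$. The conjectured $L^2$ estimate holds on these sets (Theorem 9).
- In the same setting, $r$ is unstable in $H^s$ for $0\le s<1/2$, whatever the gain. The conjecture itself is therefore false (Theorem 10).

Section 2 contains the equation and the standard facts that are used. The stability theorems are in Section 3, and the example that proves instability is in Section 4.

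## 2 Landau–Lifshitz Equation

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded, connected Lipschitz domain and let $\nu>0$. Without control, the magnetization $m(x,t)\in\mathbb R^3$ obeys
$$m_t=m\times\Delta m-\nu\, m\times(m\times\Delta m),\qquad m(\cdot,0)=m_0,$$
with homogeneous Neumann boundary conditions. An initial condition is called *saturated* if $|m_0|\equiv1$.

The norm and inner product of $L^2$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|v\|_{H^1}^2=\|v\|^2+\|\nabla v\|^2$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the Neumann eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\varphi_j$. If $\bar v$ is the mean of $v$, then
$$\lambda_1\|v-\bar v\|^2\le\|\nabla v\|^2.\tag{1}$$
The Neumann heat semigroup satisfies $\|e^{t\Delta}\|_{L^2\to L^\infty}\le Ct^{-d/4}$ for $0<t\le1$ [8, Section 2.4]. Hence $(I-\Delta)^{-d}$ maps $L^2$ boundedly into $L^\infty$. It follows that each $\varphi_j$ is bounded, and that the eigenfunction expansion of a function in $C_c^\infty(\Omega)$ converges uniformly.

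For $v=\sum_j v_j\varphi_j$ and $0\le s\le1$, the Sobolev norm is taken to be $\|v\|_{H^s}^2=\sum_j(1+\lambda_j)^s|v_j|^2$. For $\tau>0$ define
$$K(\tau,v)=\min_{b\in H^1}\big(\|v-b\|^2+\tau\|b\|_{H^1}^2\big)=\sum_j\frac{\tau(1+\lambda_j)}{1+\tau(1+\lambda_j)}|v_j|^2 .$$
The series shows that $K(\tau,v)$ increases to $\|v\|^2$ as $\tau\uparrow\infty$, and that $K(\tau,v)/\tau$ increases to $\|v\|_{H^1}^2$ as $\tau\downarrow0$. It also gives
$$K(\tau,v)\le\tau^s\|v\|_{H^s}^2,\qquad \int_0^\infty\frac{K(\tau,v)}{\tau^{1+s}}\,d\tau=\frac{\pi}{\sin\pi s}\|v\|_{H^s}^2,\tag{2}$$
where the second formula requires $0<s<1$.

On $\Omega=(0,L)$, the space $H^1$ is an algebra, $\lambda_1=\pi^2/L^2$, and
$$\|v\|_{L^\infty}^2\le C\|v\|\,\|v\|_{H^1}\quad(v\in H^1),\qquad \|g\|\le\frac L\pi\|g_x\|\quad(g\in H_0^1).\tag{3}$$
The Lions–Magenes lemma [9, Chapter III, Lemma 1.2] is also needed. If $q\in L^2(0,T;H_0^1)$ and $q_t\in L^2(0,T;H^{-1})$, then $q$ has a representative in $C([0,T];L^2)$, and $\|q\|^2$ is absolutely continuous with derivative $2\langle q_t,q\rangle$.

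## 3 Controller Design

Fix a unit vector $r$ and a gain $k>0$. With the feedback of [1], the closed loop is
$$m_t=m\times\Delta m-\nu\, m\times(m\times\Delta m)+k(r-m),\qquad m(\cdot,0)=m_0,\tag{4}$$
again with Neumann boundary conditions. Throughout, $e$ is a fixed unit vector orthogonal to $r$.

It is stated in [1, Theorem 5] that the right side $F(m)$ of (4) is dissipative and generates a contraction semigroup on $L^2$. This is not so for $\nu>0$. Indeed, $F(r)=0$, while $m=-r+\varphi_je$ gives
$$\langle F(m),m-r\rangle=\nu\lambda_j-k(4|\Omega|+1),$$
which is positive for large $j$. The usual existence theorems for unit-length magnetization do not apply either, since the feedback changes $|m|$. Solutions are therefore constructed first.

**Definition 1.** Let $m_0\in H^1$. A *solution* of (4) is a function $m\in C([0,\infty);L^2)$, with $m(t)\in H^1$ for all $t$, for which there is $h\in L^2(\Omega\times(0,\infty))$ with the following properties.

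**(S1)** $m\cdot h=0$ almost everywhere, and for almost every $t$,
$$\langle h,\psi\rangle=-\sum_{i=1}^d\int_\Omega(m\times\partial_im)\cdot\partial_i\psi\,dx\qquad\text{for all }\psi\in C^\infty(\overline\Omega).$$

**(S2)** For all $t\ge0$, as an identity in $L^1(\Omega)$,
$$m(t)=m_0+\int_0^t\big(h-\nu\,m\times h+k(r-m)\big)\,d\tau .$$

**(S3)** For all $t\ge0$,
$$e^{2kt}\|\nabla m(t)\|^2+2\nu\int_0^te^{2k\tau}\|h\|^2d\tau\le\|\nabla m_0\|^2 .$$

Condition (S1) is the weak form of $h=m\times\Delta m$ together with the boundary condition. It implies $\int_\Omega h\,dx=0$. Every bounded strong solution satisfies the definition, as is seen by testing (4) with $-\Delta m$.

The next proof adapts the standard compactness method for the Landau–Lifshitz equation [10,11].

**Theorem 2.** *For every $m_0\in H^1$, equation (4) has a solution.*

**Proof.** Let $P_N$ be the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_N$, acting on each component. In its range, solve
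$$m^N_t=P_N(h^N-\nu\,m^N\times h^N)+k(r-m^N),\qquad h^N=m^N\times\Delta m^N,$$
with $m^N(0)=P_Nm_0$. Testing with $m^N$ and with $-\Delta m^N$ gives
$$\tfrac12\tfrac d{dt}\|m^N\|^2=k\langle r-m^N,m^N\rangle,\qquad \tfrac12\tfrac d{dt}\|\nabla m^N\|^2=-\nu\|h^N\|^2-k\|\nabla m^N\|^2 .$$
Thus $m^N$ exists for all time, is bounded in $H^1$ uniformly in $N$ and $t$, and satisfies (S3).

Since $\varphi_j$ is bounded, the time derivative of the $j$th coefficient of $m^N$ is bounded in $L^2(0,T)$ uniformly in $N$. Also, $\|(I-P_j)m^N\|^2\le\|\nabla m_0\|^2/\lambda_{j+1}$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges to some $m$ in $C([0,T];L^2)$ for every $T$. Then $m^N(t)\rightharpoonup m(t)$ in $H^1$ for every $t$. Along a further subsequence, $h^N\rightharpoonup h$ in $L^2(\Omega\times(0,\infty))$. Lower semicontinuity gives (S3).

Each of the products $m^N\cdot h^N$, $m^N\times h^N$ and $m^N\times\partial_im^N$ has one strongly and one weakly convergent factor in $L^2(\Omega\times(0,T))$. These products therefore converge weakly in $L^1$. Condition (S1) holds for $m^N$ by Green's formula, so it holds for $m$. Similarly, the difference of the two sides of (S2) is an $L^1$ function whose integral against each $\varphi_j$ vanishes. By uniform convergence of the eigenfunction expansions, it annihilates $C_c^\infty(\Omega)$, and so it is zero. $\square$

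Condition (S3) already makes $\nabla m$ decay at rate $k$. It remains to estimate the mean of $m$, linearly in the initial error. A pointwise bound does this for early times, and the dissipation does it for late times.

**Lemma 3.** *Every solution satisfies, for all $t$ and almost every $x$,*
$$\big|\,e^{kt}|m(x,t)|-|m_0(x)|\,\big|\le e^{kt}-1 .$$

**Proof.** By (S2) and Fubini's theorem, $y=e^{kt}m(x,t)$ is locally absolutely continuous in $t$ for almost every $x$. Since $m\cdot h=0$, it satisfies $y\cdot y_t=ke^{kt}\,y\cdot r$. The derivative of $(|y|^2+\epsilon)^{1/2}$ therefore has modulus at most $ke^{kt}$. Integrate and let $\epsilon\downarrow0$. $\square$

**Lemma 4.** *Let $\gamma=(\nu/(k\lambda_1))^{1/4}$. Every solution satisfies*
$$e^{kt}|\Omega|^{1/2}|\bar m(t)-r|\le\|m_0-r\|+2\gamma\|\nabla m_0\|,\qquad t\ge0 .$$

**Proof.** Denote the left side by $\beta(t)$, put $A=\|\nabla m_0\|$, and define $T\ge0$ by
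$$e^{kT}=\max\Big\{1,\ \frac{\gamma A}{2|\Omega|^{1/2}}\Big\}.$$
First, $\beta(t)\le\|m_0-r\|+\gamma A$ for $t\le T$. This is clear if $T=0$. If $T>0$, it follows from $\beta(t)\le e^{kt}\|m(t)-r\|$, because Lemma 3 gives $e^{kt}|m-r|\le|m_0-r|+2e^{kT}$.

Next, since $h$ has mean zero,
$$\frac d{dt}\big(e^{kt}(\bar m-r)\big)=-\frac{\nu e^{kt}}{|\Omega|}\int_\Omega(m-\bar m)\times h\,dx .$$
By (1), (S3) and the Cauchy–Schwarz inequality,
$$e^{kt}\|m-\bar m\|\le\frac A{\sqrt{\lambda_1}},\qquad\int_T^\infty\|h\|\,dt\le\frac{Ae^{-kT}}{2\sqrt{k\nu}} .$$
Hence, for $t\ge T$,
$$\beta(t)\le\beta(T)+\frac{\gamma^2A^2}{2|\Omega|^{1/2}}e^{-kT}\le\beta(T)+\gamma A.\qquad\square$$

**Theorem 5.** *Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain, and let $\nu>0$ and $k>0$. Put*
$$M=\Big(2+\frac1{\lambda_1}+4\sqrt{\frac{\nu}{k\lambda_1}}\Big)^{1/2},\qquad k_*=\frac{\nu}{4(1+\lambda_1)} .$$
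*For every $m_0\in H^1$, every solution of (4) satisfies, for all $t\ge0$,*
$$\|m(t)-r\|_{H^1}\le Me^{-kt}\|m_0-r\|_{H^1},\tag{5}$$
$$\|m(t)-r\|_{H^1}\le e^{-(k-k_*)t}\|m_0-r\|_{H^1}.\tag{6}$$
*In particular, $r$ is globally exponentially stable in $H^1$ for every $k>0$.*

*Both exponents are optimal over $m_0\in H^1$. Estimate (5) fails for any rate larger than $k$, whatever the constant. Estimate (6), with constant $1$, fails for any rate larger than $k-k_*$.*

**Proof.** By orthogonality,
$$\|m-r\|_{H^1}^2=|\Omega|\,|\bar m-r|^2+\|m-\bar m\|^2+\|\nabla m\|^2 .$$
By Lemma 4, the first term is at most $(1+4\gamma^2)e^{-2kt}\|m_0-r\|_{H^1}^2$. By (1) and (S3), the sum of the other two is at most $(1+\lambda_1^{-1})e^{-2kt}\|\nabla m_0\|^2$. This proves (5). Spatially constant solutions are given by $r+e^{-kt}(m_0-r)$, so the rate is optimal.

For (6), note that almost everywhere
$$\tfrac12\partial_t|m-r|^2=-r\cdot h+\nu(r\times m)\cdot h-k|m-r|^2 .$$
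All terms are integrable and $h$ has mean zero. Therefore
$$\tfrac12\tfrac d{dt}\|m-r\|^2+k\|m-r\|^2=\nu\langle r\times(m-\bar m),h\rangle\le\nu\|h\|^2+\tfrac\nu4\|m-\bar m\|^2 .$$
By (1), the last term is at most $k_*\|m-r\|_{H^1}^2$. Multiply by $2e^{2kt}$, integrate, and add (S3). The terms containing $h$ cancel, and $W(t)=e^{2kt}\|m(t)-r\|_{H^1}^2$ satisfies
$$W(t)\le W(0)+2k_*\int_0^tW\,d\tau .$$
Gronwall's inequality gives (6).

To see that (6) is optimal, take $a>0$, $\mu=1/(2\lambda_1)$, and
$$m_0=-\mu r+a\varphi_1e,\qquad \psi=m_0-r-\Delta m_0=-(1+\mu)r+(1+\lambda_1)a\varphi_1e .$$
Then
$$h_0:=m_0\times\Delta m_0=\tfrac a2\varphi_1\,r\times e,\qquad m_0\times h_0=\tfrac a2\varphi_1(\mu e+a\varphi_1r).$$
Consequently
$$\langle\psi,h_0-\nu\,m_0\times h_0\rangle=\frac{\nu a^2}4,\qquad D^2:=\|m_0-r\|_{H^1}^2=(1+\mu)^2|\Omega|+(1+\lambda_1)a^2 .$$

Let $m$ be any solution with this initial condition. It is bounded by Lemma 3, so (S1) extends to test functions in $H^1$. Thus, for almost every $t$,
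$$\langle\psi,h-\nu\,m\times h\rangle=-\sum_i\big\langle m\times\partial_im,\ \partial_i(\psi-\nu\,\psi\times m)\big\rangle .$$
Weak continuity and (S3) imply $m(t)\to m_0$ strongly in $H^1$ as $t\downarrow0$. Since $m$ and $\psi$ are bounded, the right side converges to its value at $m_0$, which is $\nu a^2/4$. By convexity,
$$\|m(t)-r\|_{H^1}^2\ge D^2+2\langle\psi,m(t)-m_0\rangle .$$
Condition (S2) now yields
$$\liminf_{t\downarrow0}\frac{\|m(t)-r\|_{H^1}^2-D^2}{2tD^2}\ge\frac{\nu a^2}{4D^2}-k .$$
If (6) held with rate $\alpha$, the left side would be at most $-\alpha$. Letting $a\to\infty$ gives $\alpha\le k-k_*$. $\square$

The initial conditions in the last step are not saturated, so optimality of $k_*$ within the saturated class is not claimed.

On an interval, $k_*=\nu L^2/(4(L^2+\pi^2))$. This is smaller than $8\nu L^4$ when $L\ge0.06$. The apparent conflict with [1] for shorter wires comes from [1, Lemma 9], whose proof gives the constant $2L$ rather than $4L^2$. With that correction, the threshold in [1] becomes $2\nu L^2$, which exceeds $k_*$ for every $L$.

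The remaining question is whether the $H^1$-norm can be replaced by a weaker one. **From now on, $\Omega=(0,L)$ and $m_0\in H^1$ is saturated.** Let
$$T_0=k^{-1}\ln(4/3),\qquad\rho=|m|,\qquad n=m/\rho .$$
Lemma 3 gives $2e^{-kt}-1\le\rho\le1$, so $1/2\le\rho\le1$ on $[0,T_0]$. On this time interval, $m$, $\rho$ and $n$ belong to $L^\infty(0,T_0;H^1)\cap H^1(0,T_0;L^2)$ and are jointly continuous. Also $|m_x|^2=\rho_x^2+\rho^2|n_x|^2$. Splitting (S2) into components along and orthogonal to $n$ gives
$$\rho_t=k(r\cdot n-\rho),\qquad n_t=\rho^{-1}h+\nu\,h\times n+k\rho^{-1}\big(r-(r\cdot n)n\big).\tag{7}$$
In particular, $\rho\in W^{1,\infty}(0,T_0;H^1)$.

By (S1), the function $g=m\times m_x=\rho^2n\times n_x$ belongs to $L^2(0,T_0;H_0^1)$, and $g_x=h$. Since $\rho^2n_x=g\times n$, the function $n_x$ belongs to the same space, and
$$h\times n=(\rho^2n_x)_x+\rho^2|n_x|^2n.\tag{8}$$
Moreover, $\rho^{-1}h=(\rho\,n\times n_x)_x+\rho_x\,n\times n_x$. The equation for $n$ therefore becomes
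$$n_t=J_x+Q,\tag{9}$$
where
$$J=\nu\rho^2n_x+\rho\,n\times n_x,\qquad Q=\nu\rho^2|n_x|^2n+\rho_x\,n\times n_x+k\rho^{-1}\big(r-(r\cdot n)n\big),$$
and $J$ vanishes at $x=0$ and $x=L$.

**Lemma 6.** *On $[0,T_0]$, the function $G=\|\rho n_x\|^2$ is absolutely continuous and*
$$G'\le2\Big(k-\frac\nu{L^2}\Big)G+\frac{4k^2L}\nu .\tag{10}$$
*For each $t_1\in[0,T_0]$, the function $m(t_1+\cdot)$ is a solution with initial condition $m(t_1)$.*

**Proof.** The function $q=\rho n_x$ is weakly continuous in $L^2$ and belongs to $L^2(0,T_0;H_0^1)$. Its derivative $q_t=\rho_tn_x+\rho(n_t)_x$ belongs to $L^2(0,T_0;H^{-1})$. The Lions–Magenes lemma, (7), (8) and $n_t\cdot n=0$ give
$$\begin{aligned}\tfrac12G'&=\int_0^L\rho\rho_t|n_x|^2dx-\langle n_t,(\rho^2n_x)_x\rangle\\&=\int_0^L\rho\rho_t|n_x|^2dx-\nu\|h\|^2-k\int_0^L\rho^{-1}\,r\cdot(h\times n)\,dx .\end{aligned}\tag{11}$$
Here $\rho\rho_t\le k\rho(1-\rho)\le k\rho^2$. The last term is at most
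$$2k\sqrt L\,\|h\|\le\tfrac\nu2\|h\|^2+2k^2L/\nu .$$
By (3), $\|h\|^2\ge\pi^2L^{-2}\|g\|^2\ge2L^{-2}G$. These bounds prove (10).

Next, (8) and an integration by parts give
$$\int_0^L\rho^{-1}\,r\cdot(h\times n)\,dx=\int_0^L\big(\rho_x\,r\cdot n_x+\rho\,(r\cdot n)|n_x|^2\big)dx .$$
Thus (11) and (7) become
$$\tfrac12G'=-kG-\nu\|h\|^2-k\langle\rho_x,r\cdot n_x\rangle,\qquad \tfrac12\tfrac d{dt}\|\rho_x\|^2=-k\|\rho_x\|^2+k\langle\rho_x,r\cdot n_x\rangle .$$
Adding these shows that (S3) is an equality on $[0,T_0]$. Subtracting this equality at time $t_1$ from the inequality at time $t_1+t$ gives (S3) for $m(t_1+\cdot)$. Conditions (S1) and (S2) are immediate. $\square$

**Lemma 7.** *Two solutions with the same saturated initial condition coincide on $[0,T_0]$.*

**Proof.** Mark the second solution with tildes. Put $w=n-\tilde n$, $z=\rho-\tilde\rho$ and $Y=\|w\|^2+\|z\|_{H^1}^2$. With constants that may depend on $\|m_0\|_{H^1}$,
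$$(J-\tilde J)\cdot w_x\ge\tfrac\nu4|w_x|^2-C(|w|+|z|)|\tilde n_x||w_x|,$$
$$\|Q-\tilde Q\|_{L^1}\le C\big(\|w\|_{H^1}+\|z\|_{H^1}\big).$$
Test the difference of the equations (9) with $w$, and test $z_t=k(r\cdot w-z)$ with $z$ in $H^1$. This gives
$$\tfrac12Y'+\tfrac\nu4\|w_x\|^2\le C\big(\|w\|_{L^\infty}+\|z\|_{H^1}\big)\big(\|w\|_{H^1}+\|z\|_{H^1}\big).$$
By (3) and Young's inequality, the right side is at most $\frac\nu4\|w_x\|^2+CY$. Since $Y(0)=0$, it follows that $Y\equiv0$. $\square$

The next lemma treats all the norms $H^\sigma$ at once by estimating $K$, as in Tartar's method of nonlinear interpolation [12]. Its constants do not depend on $\|m_0\|_{H^1}$.

**Lemma 8.** *There are $\eta,C>0$, depending only on $\nu,k,L$, with the following property. If $0<T\le T_0$ and*
$$\int_0^T\frac{K(\tau,m_0-r)^2}{\tau^2}\,d\tau\le\eta,\tag{12}$$
*then every solution satisfies, for all $t\ge0$ and $0\le\sigma\le1$,*
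$$\|m(t)-r\|_{H^\sigma}\le C\,T^{-(1-\sigma)/2}e^{-kt}\|m_0-r\|_{H^\sigma}.$$

**Proof.** In this proof, constants depend only on $\nu,k,L$. Write $K(\tau)=K(\tau,m_0-r)$ and $V=\|n-r\|_{H^1}^2$. Fix $b\in H^1$ and put $w=n-r-b$ and $B=\|b\|_{H^1}$. The terms of (9) satisfy
$$J\cdot n_x\ge\tfrac\nu4|n_x|^2,\qquad|J|\le C|n_x|,\qquad|Q|\le C|m_x||n_x|+2k|n-r| .$$
Testing (9) with $w$ and using $\|n-r\|\le\|w\|+B$ gives
$$\tfrac12\tfrac d{dt}\|w\|^2+\tfrac\nu4V\le C\big(V^{1/2}B+V^{1/2}\|m_x\|\,\|w\|_{L^\infty}+\|w\|^2+B^2\big).$$
By (3), $\|w\|_{L^\infty}^2\le C\|w\|(V^{1/2}+B)$. Young's inequality then yields
$$\tfrac d{dt}\|w\|^2+\tfrac\nu4V\le CB^2+C\big(1+\|m_x\|^4\big)\|w\|^2 .$$

Let $T'$ be the largest time in $(0,T]$ with $\int_0^{T'}\|m_x\|^4dt\le1$. For $t\le T'$, Gronwall's inequality gives
$$\|w(t)\|^2+\int_0^tV\,d\tau\le C\big(\|m_0-r-b\|^2+t\|b\|_{H^1}^2\big).\tag{13}$$
Minimizing over $b$ shows that $\int_0^tV\,d\tau\le CK(t)$. By (7) and saturation,
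$$\rho(t)-1=k\int_0^te^{-k(t-\tau)}\,r\cdot(n(\tau)-r)\,d\tau,$$
and therefore
$$\|\rho(t)-1\|_{H^1}^2\le CK(t).\tag{14}$$
Also $\|m-r\|_{H^1}^2\le2V+2\|\rho-1\|_{H^1}^2$. By Lemma 6, estimate (5) may be started at any time $\tau\le t$. Since $K$ is nondecreasing, it follows that
$$t\,\|m(t)-r\|_{H^1}^2\le M^2\int_0^t\|m(\tau)-r\|_{H^1}^2\,d\tau\le C_1K(t),\qquad 0<t\le T'.\tag{15}$$
Choose $\eta=1/(2C_1^2)$. Then (12) and (15) give $\int_0^{T'}\|m_x\|^4dt\le1/2$, which forces $T'=T$.

Now fix $0<t\le T$. If $\tau\le t$, then (15) and the monotonicity of $K(\tau)/\tau$ give
$$K(\tau,m(t)-r)\le\tau\|m(t)-r\|_{H^1}^2\le C_1\tau K(t)/t\le C_1K(\tau).$$
If $\tau\ge t$, let $b$ be the minimizer for $K(\tau)$. Then (13) and (14) give
$$K(\tau,m(t)-r)\le2\|w(t)\|^2+2\|\rho(t)-1\|^2+\tau\|b\|_{H^1}^2\le CK(\tau).$$
Hence $\|m(t)-r\|_{H^\sigma}\le C\|m_0-r\|_{H^\sigma}$. This follows from (2) when $0<\sigma<1$, and from the limits $\tau\to\infty$ and $\tau\to0$ when $\sigma=0$ and $\sigma=1$. Since $T\le T_0$, the lemma holds for $t\le T$.

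For $t\ge T$, start (5) at time $T$ and use (15) and (2):
$$\|m(t)-r\|_{H^1}^2\le M^2e^{-2k(t-T)}\,\frac{C_1K(T)}T\le Ce^{-2kt}\,T^{\sigma-1}\|m_0-r\|_{H^\sigma}^2 .$$
The $H^1$-norm dominates the $H^\sigma$-norm, so the proof is complete. $\square$

**Theorem 9.** *Let $\Omega=(0,L)$, $\nu>0$ and $k>0$. Let $m$ be a solution of (4) with a saturated initial condition $m_0\in H^1$. The following estimates hold for all $t\ge0$ and $0\le\sigma\le1$.*

*(i) There are $\varepsilon,C>0$, depending only on $\nu,k,L$, such that $\|m_0-r\|_{H^{1/2}}\le\varepsilon$ implies*
$$\|m(t)-r\|_{H^\sigma}\le Ce^{-kt}\|m_0-r\|_{H^\sigma}.$$

*(ii) For $1/2<s\le1$ there is $C_s$, depending only on $s,\nu,k,L$, such that $\|m_0-r\|_{H^s}\le R$ implies*
$$\|m(t)-r\|_{H^\sigma}\le C_s(1+R)^{\frac{2(1-\sigma)}{2s-1}}e^{-kt}\|m_0-r\|_{H^\sigma}.$$

**Proof.** By the two formulas in (2) with $s=1/2$, the integral in (12) is at most $\pi\|m_0-r\|_{H^{1/2}}^4$. Part (i) is therefore Lemma 8 with $T=T_0$ and $\varepsilon=(\eta/\pi)^{1/4}$.

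In part (ii), the first formula in (2) bounds the integral by $R^4T^{2s-1}/(2s-1)$. Choose $0<c\le T_0$ with $c^{2s-1}\le(2s-1)\eta$, and apply Lemma 8 with $T=c(1+R)^{-4/(2s-1)}$. $\square$

Taking $\sigma=1/2$ in (i) and $\sigma=s$ in (ii) gives local exponential stability in $H^s$ for $1/2\le s\le1$. Taking $\sigma=0$ gives the $L^2$ estimate conjectured in [1], but only on these sets of initial conditions.

## 4 Example

The simulations in [1] use $\nu=0.02$, $L=1$ and $k=0.5$. For these values, the theorem of [1] requires $k>0.16$ and gives the rate $0.34$. Theorem 5 gives the rate $0.5$ with $M<1.54$, and a rate above $0.4995$ without overshoot.

The following example shows that the exponent $1/2$ in Theorem 9 cannot be lowered. The initial magnetization equals $r$ except in many thin walls, in each of which it makes one full turn. Concentrated full turns also underlie the heat flow solutions in [7]. Here precession is handled by a symmetry that holds the direction at the centre of each wall at $-r$. The walls are placed so close together that they spread before the feedback has had time to act.

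**Theorem 10.** *Let $\Omega=(0,L)$, $\nu>0$ and $k>0$. There are smooth saturated initial conditions $m_0^j$, equal to $r$ near the boundary, and times $t_j\to0$, such that*
$$\|m_0^j-r\|_{H^s}\to0\qquad\text{for every }0\le s<\tfrac12,$$
*while any corresponding solutions of (4) satisfy*
$$\|m^j(t_j)+r\|_{L^\infty}\to0 .$$
*Thus $r$ is not Lyapunov stable in $H^s$ for any $0\le s<1/2$. In particular, it is not stable in $L^2$.*

**Proof.** Fix a smooth odd function $\Theta$ with $\Theta(y)=\pi$ for $y\ge1/2$. For an integer $j$, let
$$\ell=L/j,\qquad\delta=\ell\exp(-j),\qquad t_j=2j\ell^2/\nu .$$
Take $j$ so large that $t_j\le T_0$ and $2k\ell^2\le\nu$. Constants below do not depend on $j$. On the cell $[0,\ell]$, define
$$m_0^j=-(\cos\theta)\,r+(\sin\theta)\,e,\qquad\theta(x)=\Theta\Big(\frac{x-\ell/2}\delta\Big).$$
This function equals $-r$ at $x=\ell/2$, and equals $r$ outside an interval of length $\delta$. Extend it to $[0,L]$ by successive even reflections. On $(0,L)$,
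$$\|m_0^j-r\|^2\le4L\exp(-j),\qquad\|m_0^j-r\|_{H^1}^2\le Cj^2\exp(j).$$
Hölder's inequality, applied to the series defining the norm, gives
$$\|m_0^j-r\|_{H^s}^2\le Cj^{2s}\exp\big(-(1-2s)j\big),$$
which tends to zero for $s<1/2$.

Let $m=\rho n$ be a solution on the single cell $(0,\ell)$, provided by Theorem 2. Its extension by even reflections is a solution on $(0,L)$. Indeed, $m\times m_x$ vanishes at the ends of the cell, so its odd extension lies in $H_0^1(0,L)$ and has the even extension of $h$ as its derivative. This gives (S1). Condition (S2) is pointwise, and both sides of (S3) are multiplied by $j$. By Lemma 7, every solution $m^j$ agrees with this extension on $[0,T_0]$. It therefore suffices to work on the cell.

Let $S$ be the rotation by $\pi$ about $r$. It preserves cross products and fixes $r$, so $Sm(\ell-x,t)$ is also a solution on the cell. Since $\Theta$ is odd, this solution has the same initial condition. Lemma 7 gives $Sn(\ell/2,t)=n(\ell/2,t)$, so $n(\ell/2,t)=\pm r$. By continuity,
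$$n(\ell/2,t)=-r,\qquad0\le t\le T_0.\tag{16}$$

Apply (10) on the cell, with $\ell$ in place of $L$. Since $2k\ell^2\le\nu$,
$$G'\le-\nu\ell^{-2}G+4k^2\ell/\nu .$$
Initially, $G(0)=\delta^{-1}\int_{\mathbb R}|\Theta'|^2dy\le Cj\exp(j)$. Therefore
$$G(t_j)\le Cj\exp(-j)+4k^2\ell^3/\nu^2\to0 .$$
By (16) and $\rho\ge1/2$,
$$\|n(t_j)+r\|_{L^\infty}\le\sqrt\ell\,\|n_x(t_j)\|\le2\sqrt{\ell\,G(t_j)}\to0 .$$
Finally, Lemma 3 gives $0\le1-\rho(\cdot,t_j)\le2kt_j\to0$. Hence $m^j(t_j)\to-r$ uniformly. $\square$

By Theorem 5, each of these solutions still converges to $r$ as $t\to\infty$, but only after an almost complete reversal. The $L^2$ asymptotic stability stated in [2, Theorem 11] therefore holds as attractivity for $H^1$ initial conditions, and not in the sense of Lyapunov.

## 5 Conclusion

For the damped Landau–Lifshitz equation with exchange energy, affine proportional feedback makes the target globally exponentially stable in $H^1$ for every positive gain. The optimal rate equals the gain, on every bounded Lipschitz domain. For saturated $H^1$ initial conditions on an interval and $0\le s\le1$, local exponential stability in $H^s$ holds exactly when $s\ge1/2$. The linearization is exponentially stable in $L^2$ [1, Theorem 11], so in that norm it does not predict the behaviour of the nonlinear system.

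Uniqueness has been proven here only on an interval, for saturated initial conditions and $t\le T_0$. The stability estimates do not require it, since they hold for every solution in the sense of Definition 1. Uniqueness in general, the critical Sobolev exponent for $d\ge2$, and controls that enter as an applied field are not treated.
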